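# A short proof of the uniqueness theorem for optimal incomplete transportation plans

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P,Q$ be probabilities on $\mathbb R^k$ with finite second moments, let $P$ be absolutely continuous, and let $\alpha\in(0,1)$. Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán proved that the least $L_2$-Wasserstein distance between an $\alpha$-trimming of $P$ and an $\alpha$-trimming of $Q$, if positive, is attained by exactly one pair. We give a short, self-contained proof under the same assumptions. The equality case of one elementary inequality expresses both trimmings in terms of the Wasserstein projection of $P$ onto a total variation ball centered at $Q$. Since the ball is convex, this projection is unique.

*MSC:* Primary 49Q22; secondary 60A10

*Keywords:* Partial transport; Trimming; Uniqueness; Wasserstein projection; Total variation

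## 1. Introduction

This note concerns the version of the mass transportation problem in which part of the mass may be discarded. In the classical problem all of it has to be delivered. A plan is a finite positive measure $\pi$ on $\mathbb R^k\times\mathbb R^k$, and its cost is

$$C(\pi):=\int\|x-y\|^2\,d\pi(x,y).$$

For probabilities $P,Q$ with finite second moments, the squared Wasserstein distance $\mathcal W_2^2(P,Q)$ is the least cost of a coupling of $P$ and $Q$, that is, of a plan with these marginals.

A small amount of distant mass, such as a few gross errors in a data set, can account for most of this cost. One remedy is to remove a fraction $\alpha$ from each distribution before comparing them.

**Definition 1.1.** Let $\alpha\in(0,1)$. A probability $P^*$ is an *$\alpha$-trimming* of $P$ if $(1-\alpha)P^*\le P$ or, equivalently, if $P^*\ll P$ and $dP^*/dP\le 1/(1-\alpha)$. These probabilities form the set $\mathcal R_\alpha(P)$.

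The two-sided incomplete transportation problem asks for the pairs that attain

$$\mathcal W_2\big(\mathcal R_\alpha(P),\mathcal R_\alpha(Q)\big):=\inf\big\{\mathcal W_2(P^*,Q^*):\ P^*\in\mathcal R_\alpha(P),\ Q^*\in\mathcal R_\alpha(Q)\big\}.\tag{1}$$

The main theorem of Álvarez-Esteban, del Barrio, Cuesta-Albertos and Matrán [1, Theorem 2.16] says that there is exactly one such pair when $P$ is absolutely continuous and (1) is positive. The law $Q$ may be singular, and the supports may overlap or be unbounded.

The usual proof of uniqueness in mass transportation averages two optimal plans and concludes that they lie on a common graph. This is not enough for (1), because the two plans may give different weights to that graph. We therefore leave the discarded part of $P$ in place, which produces a plan whose first marginal is all of $P$. If $R$ is its second marginal and (1) is positive, we show that *the retained part of $Q$ is exactly $R\wedge Q$*. So nothing is lost in passing to the completed plan, and the usual argument applies to it.

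Section 2 begins with two classical facts, which we prove in order to keep the note self-contained. Section 2.1 gives the averaging argument, which already settles the problem where only $Q$ is trimmed. The whole of the argument specific to (1) is Proposition 2.4 in Section 2.2, and the theorem follows it.

Earlier proofs take longer routes. Caffarelli and McCann [3] use a Lagrange multiplier and an auxiliary point at infinity, and obtain uniqueness for densities that do not overlap. Figalli [5] allows overlapping densities. He shows that optimal plans lie on graphs and do not move partially used points, and he deduces uniqueness from strict convexity of the optimal cost as a function of the transported mass (see also the account in [7]). The proof in [1] also needs to know first that partially trimmed points do not move. It establishes this through almost everywhere continuity of optimal maps and a rearrangement of conditional distributions along lines, and then carries out a second modification of the trimming. The proof below needs no information on partially trimmed points, whose behavior comes out as a corollary. It keeps $\alpha$ fixed and uses neither duality nor convex potentials. Its tools are the theorems of Prokhorov, Radon–Nikodym and Fubini.

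Two ingredients come from earlier work. Completing a partial plan with mass on the diagonal is a device of Figalli [5, Proposition 2.4], who adds the unused parts of both measures. Nietert, Cummings and Goldfeld [8, Section 3] show that the optimal partial cost equals the least transportation cost to a total variation ball, and they compare the costs at different trimming levels. Inequality (3) below, which we prove directly, could also be derived from those two statements about optimal values. The contribution here is to use its equality case to recover the minimizers, and so to obtain their uniqueness.

Our notation is as follows. Lebesgue measure is $\ell^k$, and $\mathcal F_2$ is the set of Borel probabilities on $\mathbb R^k$ with finite second moment. The marginals of a plan $\pi$ are $\pi_1$ and $\pi_2$. For finite positive measures, $|\mu|$ is the total mass, $\mu\wedge\nu$ is the largest measure below both $\mu$ and $\nu$, and $(\mu-\nu)^+=\mu-\mu\wedge\nu$. The image of $\mu$ under $x\mapsto(x,x)$ is written $\Delta(\mu)$. This plan has both marginals equal to $\mu$ and has zero cost.

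## 2. Incomplete plans and best trimmings

Throughout, $P,Q\in\mathcal F_2$ and $\alpha\in(0,1)$ are fixed. We put $m:=1-\alpha$ and write $d$ for the distance (1). The set of *incomplete plans* is

$$\Gamma:=\{\gamma:\ |\gamma|=m,\ \gamma_1\le P,\ \gamma_2\le Q\}.$$

An incomplete plan is *optimal* if it minimizes $C$ on $\Gamma$.

**Proposition 2.1.** *Optimal incomplete plans exist and have cost $md^2$. The pairs attaining (1) are exactly the pairs $(\gamma_1/m,\gamma_2/m)$ with $\gamma$ an optimal incomplete plan.*

**Proof.** The set $\Gamma$ contains $mP\otimes Q$, which has finite cost. The bounds on the marginals make $\Gamma$ tight and pass to weak limits, so $\Gamma$ is weakly compact. Since $C$ is weakly lower semicontinuous, it has a minimum on $\Gamma$. For the same reason, any two laws in $\mathcal F_2$ have an optimal coupling. The remaining assertions follow because $\gamma\in\Gamma$ if and only if $\gamma/m$ couples an element of $\mathcal R_\alpha(P)$ with an element of $\mathcal R_\alpha(Q)$. □

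The second fact is the graph property of ordinary optimal couplings (Brenier [2], Cuesta-Albertos and Matrán [4]). The proof combines the standard exchange argument (see [6]) with the fact that monotone relations are single-valued almost everywhere (see [9]).

**Lemma 2.2.** *Let $\pi$ be an optimal coupling of two laws in $\mathcal F_2$, with $\pi_1\ll\ell^k$. Then $\pi$ is concentrated on the graph of a Borel map $T:\mathbb R^k\to\mathbb R^k$.*

**Proof.** Let $S$ be the support of $\pi$. We claim that

$$\langle x-x',y-y'\rangle\ge0\qquad\text{for all }(x,y),(x',y')\in S.\tag{2}$$

Otherwise two points of $S$ have disjoint bounded open neighborhoods $U,U'$ such that the inner product is negative on $U\times U'$. Put $\sigma=\pi(\cdot\,|U)$, $\tau=\pi(\cdot\,|U')$ and $\varepsilon=\min\{\pi(U),\pi(U')\}>0$. The measure

$$\pi-\varepsilon(\sigma+\tau)+\varepsilon(\sigma_1\otimes\tau_2+\tau_1\otimes\sigma_2)$$

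is positive and has the same marginals as $\pi$. Its cost is

$$C(\pi)+2\varepsilon\iint\langle x-x',y-y'\rangle\,d\sigma(x,y)\,d\tau(x',y')<C(\pi),$$

a contradiction.

Write $S_x=\{y:(x,y)\in S\}$. For $j\le k$ and $q\in\mathbb Q$, let $N_{j,q}$ be the set of $x$ for which $S_x$ contains both a point with $j$th coordinate above $q$ and a point with $j$th coordinate below $q$. This set is Borel, being the intersection of the projections of two $\sigma$-compact sets.

Let $e_j$ be the $j$th basis vector. If $x$ and $x'=x+te_j$, with $t>0$, both belonged to $N_{j,q}$, we could choose $y\in S_x$ and $y'\in S_{x'}$ with $y_j>q>y'_j$, contrary to (2). So each line parallel to $e_j$ meets $N_{j,q}$ at most once. By Fubini's theorem, $N:=\bigcup_{j,q}N_{j,q}$ is Lebesgue null, and hence $\pi_1(N)=0$.

On the Borel set $D:=\{x:S_x\ne\emptyset\}\setminus N$, which has $\pi_1$-probability one, $S_x$ consists of a single point $T(x)$. The map $T$ is Borel on $D$, because for closed $F$ the set $T^{-1}(F)$ is the intersection of $D$ with the projection of the $\sigma$-compact set $S\cap(\mathbb R^k\times F)$. Set $T=0$ outside $D$. □

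### 2.1. One-sided trimming

For $\mathcal K\subset\mathcal F_2$, let $\Pi(P,\mathcal K)$ be the set of plans $\pi$ with $\pi_1=P$ and $\pi_2\in\mathcal K$. The familiar averaging argument takes the following form (compare [1, Corollary 2.10]).

**Corollary 2.3.** *If $P\ll\ell^k$ and $\mathcal K\subset\mathcal F_2$ is convex, then $C$ has at most one minimizer on $\Pi(P,\mathcal K)$, and such a minimizer is concentrated on the graph of a Borel map. In particular, $\mathcal W_2(P,\cdot)$ has at most one minimizer on $\mathcal K$.*

**Proof.** If $\pi$ and $\pi'$ are minimizers, so is $(\pi+\pi')/2$, which is therefore an optimal coupling of its own marginals. By Lemma 2.2 it is concentrated on the graph of a Borel map $T$, and then so are $\pi$ and $\pi'$. Both have first marginal $P$, so both equal the image of $P$ under $x\mapsto(x,T(x))$.

For the last assertion, an optimal coupling of $P$ with a nearest element of $\mathcal K$ minimizes $C$ on $\Pi(P,\mathcal K)$. □

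The choice $\mathcal K=\mathcal R_\alpha(Q)$ gives the uniqueness in the one-sided problem when $P\ll\ell^k$ [1, Theorem 2.11].

### 2.2. Two-sided trimming

For problem (1) we choose instead

$$\mathcal B:=\{R\in\mathcal F_2:\ |R\wedge Q|\ge m\}.$$

Since $1-|R\wedge Q|=\sup_A|R(A)-Q(A)|$, this is the total variation ball in $\mathcal F_2$ with center $Q$ and radius $\alpha$. In particular, it is convex. The *completion* of $\gamma\in\Gamma$ is the plan

$$\bar\gamma:=\gamma+\Delta(P-\gamma_1).$$

The next result does not require absolute continuity.

**Proposition 2.4.** *Assume $d>0$, and let $\gamma$ be an optimal incomplete plan. Then $\bar\gamma$ minimizes $C$ on $\Pi(P,\mathcal B)$, and $\gamma_2=\bar\gamma_2\wedge Q$.*

**Proof.** Take any $\pi\in\Pi(P,\mathcal B)$. Put $s=|\pi_2\wedge Q|\ge m$, and let $w:\mathbb R^k\to[0,1]$ be a density of $\pi_2\wedge Q$ with respect to $\pi_2$. The probability $s^{-1}w(y)\,d\pi(x,y)$ has marginals bounded by $P/s$ and $Q/s$, so they are $\alpha$-trimmings of $P$ and $Q$. Its cost is therefore at least $d^2$. Since $w\le1$, that cost is also at most $C(\pi)/s$. Hence

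$$C(\pi)\ \ge\ |\pi_2\wedge Q|\,d^2\ \ge\ m\,d^2\qquad\text{for every }\pi\in\Pi(P,\mathcal B).\tag{3}$$

Now $\bar\gamma_1=P$ and $\gamma_2\le\bar\gamma_2\wedge Q$, so $\bar\gamma\in\Pi(P,\mathcal B)$. Moreover, $C(\bar\gamma)=C(\gamma)=md^2$. Thus $\bar\gamma$ is a minimizer, and for it both inequalities in (3) are equalities. As $d>0$, we get $|\bar\gamma_2\wedge Q|=m=|\gamma_2|$. The measures $\gamma_2\le\bar\gamma_2\wedge Q$ have the same mass, so they are equal. □

**Theorem 2.5 (Uniqueness).** *Let $P,Q\in\mathcal F_2$ with $P\ll\ell^k$, let $\alpha\in(0,1)$, and assume $\mathcal W_2(\mathcal R_\alpha(P),\mathcal R_\alpha(Q))>0$. Then there is exactly one optimal incomplete plan, and exactly one pair $(P_\alpha,Q_\alpha)\in\mathcal R_\alpha(P)\times\mathcal R_\alpha(Q)$ attaining (1). This pair is*

$$P_\alpha=\frac{P-(R-Q)^+}{1-\alpha},\qquad Q_\alpha=\frac{R\wedge Q}{1-\alpha},\tag{4}$$

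*where $R$ is the unique minimizer of $\mathcal W_2(P,\cdot)$ on $\mathcal B$.*

**Proof.** Optimal incomplete plans exist by Proposition 2.1. By Proposition 2.4 and Corollary 2.3 they all have the same completion, namely the unique minimizer $\pi$ of $C$ on $\Pi(P,\mathcal B)$. Its second marginal $R$ is the unique minimizer of $\mathcal W_2(P,\cdot)$ on $\mathcal B$.

For any optimal $\gamma$ we have $R=\gamma_2+(P-\gamma_1)$, and so Proposition 2.4 gives

$$\gamma_2=R\wedge Q,\qquad P-\gamma_1=(R-Q)^+,\qquad \gamma=\pi-\Delta\big((R-Q)^+\big).$$

The right-hand sides do not depend on $\gamma$. Hence the optimal incomplete plan is unique, and by Proposition 2.1 the only pair attaining (1) is (4). □

The behavior of partially trimmed points [1, Theorem 2.15], on which the proof in [1] rests, now follows.

**Corollary 2.6.** *Under the assumptions of Theorem 2.5, put $a=(1-\alpha)\,dP_\alpha/dP$. Every optimal map from $P_\alpha$ to $Q_\alpha$ equals the identity $P$-a.s. on $\{0<a<1\}$.*

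**Proof.** Let $\gamma$ be the optimal incomplete plan. By Corollary 2.3, $\bar\gamma$ is concentrated on the graph of a map $T$, and hence so are $\gamma$ and $\Delta(P-\gamma_1)$. Since $P-\gamma_1$ has density $1-a$ with respect to $P$, we have $T(x)=x$ $P$-a.s. on $\{a<1\}$. By uniqueness of $\gamma$, any optimal map from $P_\alpha$ to $Q_\alpha$ induces the coupling $\gamma/m$. It therefore agrees with $T$ $P$-a.s. on $\{a>0\}$. □

**Remark 2.7.** Positivity of $d$ and absolute continuity of $P$ are each used once, and neither can be dropped.

Positivity enters in the equality case of (3). If $P=Q\ll\ell^k$, then $d=0$ and every pair $(P^*,P^*)$ with $P^*\in\mathcal R_\alpha(P)$ attains (1).

Absolute continuity enters through Lemma 2.2. If $P=\delta_0$ and $Q=\frac12(\delta_{-1}+\delta_1)$, as in [1, Example 2.12], then $d=1$ and every pair of trimmings attains (1).
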